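# The Limits of Simultaneous Projections: Exact Competitive Ratios for Deterministic Online Learning of Tied Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online classification in which each trial consists of $k$ binary predictions and the learner pays $f(S)$ when its set of errors is $S$. The competitor is a linear predictor, charged the Choquet integral of its hinge losses with respect to $f$. Amit, Shalev-Shwartz and Singer proved a Perceptron-type bound when $f$ counts the imperfect groups of a partition. We determine how far such a bound extends, for every monotone $f$ and for deterministic learners in unrestricted dimension. For *proper* learners, which fix a weight vector before seeing the instances, the optimal coefficient of the competitor's loss is exactly the fractional covering gap of $f$. A weighted simultaneous Perceptron approaches it. For unrestricted learners the optimal coefficient is the value of a one-trial game, and an inefficient algorithm approaches it. This value is $1$ for all subadditive $f$, where proper learners can lose a factor $\Theta(\log k)$. It is exactly $2^r$ when a trial is charged for more than $r$ errors, $1\le r<k$, where proper learners have no finite coefficient. Finally, for $k\ge2$, margin $\gamma$ and one outlier per trial, proper learners can be forced to err twice on each of $e^{\Omega(1/\gamma^2)}$ trials, whereas an unrestricted learner does so on $O(1/\gamma^2)$ trials.

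## 1. Introduction

Amit, Shalev-Shwartz and Singer (2008) reduce complex online prediction to trials that each contain a block of binary examples. Their algorithms update on the examples separately and average the results. They first bound the number of trials containing an error. They then extend the bound to *decomposable* losses, which partition the block and charge for each group containing an error. In both bounds the coefficient of the competitor's hinge loss can be made arbitrarily close to $1$. Their discussion asks about settings in which the method does not readily apply.

We locate this boundary for arbitrary monotone rules that tie the predictions together. One feature of their model turns out to be decisive. The learner receives the whole block before it predicts, yet each of their algorithms labels the block with a weight vector chosen beforehand. We call such learners *proper*. All learners in this paper are deterministic unless stated otherwise.

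Our first result is a lower bound for all proper learners, regardless of memory or running time. Their best coefficient is exactly the fractional covering gap $\chi(f)$ of the rule $f$, and a simultaneous projection scheme approaches it. The coefficient $1$ is therefore available to them if and only if $f$ is fractionally subadditive.

Our second result is the optimal coefficient $\rho(f)$ for unrestricted learners. The algorithm that approaches it is not computationally efficient. The two coefficients compare as follows.

| Rule $f(S)$ | Proper: $\chi(f)$ | Unrestricted: $\rho(f)$ |
|---|---|---|
| Fractionally subadditive, including decomposable | $1$ | $1$ |
| Subadditive | $\Theta(\log k)$ in the worst case | $1$ |
| $(\lvert S\rvert/k)^p$, $p\ge1$ | $k^{p-1}$ | at most $2^{p-1}$, tight as $k\to\infty$ |
| More than $r$ errors, $1\le r<k$ | $\infty$ | $2^r$ |

Our third result concerns data that have margin $\gamma$ except for $r$ outliers per trial. Suppose a trial is charged when it contains at least $qr$ errors, where $q\ge2$. Averaging gives $O(1/\gamma^2)$ charged trials when $q>4/\gamma$. Below this scale every proper learner can be charged on a number of trials exponential in $1/(\gamma q)^2$. The exponent is tight up to a logarithmic factor.

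**Related Work** Dekel, Long and Singer (2007) prove online bounds for tasks tied by an absolute norm. Our Thm. 1 is a routine extension of their analysis and that of Amit et al. The contribution there is the matching lower bound. For submodular rules our competitor loss is the Lovász hinge of Yu and Blaschko (2020). Finocchiaro, Frongillo and Nueve (2022) identified the abstention loss that we use in Sec. 6. These works concern convex surrogates, whereas most rules considered here give non-convex ones.

The logarithmic gap between subadditive and fractionally subadditive functions is known from combinatorial auctions (Feige, 2009; Bhawalkar and Roughgarden, 2011). Hanneke, Livni and Moran (2021) relate proper online learning to Helly-type parameters. Raman, Subedi and Tewari (2024) study thresholded Hamming losses and use Helly numbers to compare deterministic and randomized learning in the realizable case. Alon, Jin and Sudakov (2024) answered their question on the Helly number of Hamming balls. We use that theorem to obtain the exact coefficient $2^r$ on arbitrary data. Our pool of predictors builds on weighted majority (Littlestone and Warmuth, 1994), the branching copies of Auer and Long (1999), and the experts of Ben-David, Pál and Shalev-Shwartz (2009).

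We define the model in Sec. 2 and give examples in Sec. 3. Proper learners are treated in Secs. 4 and 5, and unrestricted learners in Sec. 6. We evaluate the coefficients in Sec. 7, turn to outliers in Sec. 8, and close in Sec. 9.

## 2. Problem Setting

On trial $t$ the learner receives a matrix $X^t$ whose rows $x^t_1,\dots,x^t_k\in\mathbb R^n$ have Euclidean norm at most $1$. It predicts $\hat y^t\in\{\pm1\}^k$ and then receives $y^t\in\{\pm1\}^k$. We write $y\triangle y'$ for the set of coordinates on which two label vectors differ, and $M^t=\hat y^t\triangle y^t$ for the set of errors.

A *rule* is a monotone function $f:2^{[k]}\to[0,1]$ with $f(\emptyset)=0$ and $f([k])>0$. It is known to the learner, whose total cost is $F=\sum_{t=1}^T f(M^t)$.

A score vector $s\in\mathbb R^k$ has hinge vector $h$ with $h_j=[1-y_js_j]_+$. Its loss is the Choquet integral
$$\ell(s,y)=\int_0^\infty f(\{j:h_j>\theta\})\,d\theta .$$
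A competitor $u\in\mathbb R^n$ suffers $L(u)=\sum_t\ell(X^tu,y^t)$. Three properties follow directly from the definition.

- If $h=c\mathbf 1_A$, then $\ell=cf(A)$.
- The loss is $1$-Lipschitz in the maximum norm.
- If $h\le ch'$ coordinatewise, then the loss of $h$ is at most $c$ times the loss of $h'$.

A learner is *proper* if it chooses $\omega^t$ as a function of the previous trials and predicts $\hat y^t_j=\operatorname{sign}(\omega^t\cdot x^t_j)$, with $\operatorname{sign}(0)=1$. All the algorithms in Amit et al., additive or multiplicative, are proper. So is the exact solver of their projection problem. An *unrestricted* learner may use any function of the past and of $X^t$.

A learner is *$c$-competitive* if there is a non-decreasing function $K$ such that
$$F\le c\,L(u)+K(\|u\|)$$
for all $n$, all $T$, all sequences and all $u$. The *optimal ratio* of a class of learners is the infimum of such $c$ over the class.

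## 3. Derived Problems

**Decomposable rules.** Fix a partition of $[k]$ and let $f(S)$ be the fraction of groups that meet $S$. Then $\ell$ averages the largest hinge loss in each group, which is Eq. (23) of Amit et al. A single group gives their count of imperfect trials.

**Subadditive rules.** These satisfy $f(A\cup A')\le f(A)+f(A')$. For example, suppose each available repair fixes a given set of predictions. The cost of the cheapest collection of repairs that covers the errors is subadditive.

**Power rules.** The rule $f(S)=(|S|/k)^p$ with $p>1$ penalizes errors that occur together.

**Tolerance rules.** Let $f_r(S)=1$ if $|S|>r$ and $f_r(S)=0$ otherwise. Then $\ell$ is the $(r+1)$'th largest hinge loss. Both the learner and the competitor may disregard $r$ examples per trial.

## 4. Simultaneous Projections for a General Rule

For $S\subseteq[k]$ define
$$f^*(S)=\max\Big\{\sum_{j\in S}\mu_j:\ \mu\ge0,\ \ \sum_{j\in A}\mu_j\le f(A)\ \text{ for all }A\subseteq S\Big\}. \tag{1}$$
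By linear programming duality, this is the cost of the cheapest fractional cover of $S$:
$$f^*(S)=\min\Big\{\sum_{A\subseteq S}c_Af(A):\ c\ge0,\ \ \sum_{A\ni j}c_A\ge1\ \text{ for all }j\in S\Big\}. \tag{2}$$
The *fractional covering gap* is
$$\chi(f)=\max_{S:\,f(S)>0}\frac{f(S)}{f^*(S)}\in[1,\infty].$$
A rule with $\chi(f)=1$ is *fractionally subadditive*. Every submodular rule has this property, as is seen by taking $\mu$ to be the marginal values along an ordering of $S$. Decomposable rules are submodular.

The *weighted SimPerc* algorithm starts from $\omega^1=0$. After trial $t$ it takes a maximizer $\mu^t$ of Eq. (1) for $S=M^t$ and sets
$$\omega^{t+1}=\omega^t+C\sum_{j\in M^t}\mu^t_j\,y^t_jx^t_j .$$
The weights sum to at most $1$, so this update fits the template of Amit et al.

**Theorem 1** *If $\chi(f)<\infty$ and $0<C<2$, then for every $u$ weighted SimPerc satisfies*
$$F\le\chi(f)\,\frac{\frac12\|u\|^2+C\,L(u)}{C-\frac12C^2}.$$

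**Proof** Fix a trial, omit its index, and let $h$ be the hinge vector of $u$. Put $m=f^*(M)\le1$ and $g=\sum_{j\in M}\mu_jy_jx_j$. The constraints of Eq. (1) and monotonicity give
$$\sum_{j\in M}\mu_jh_j=\int_0^\infty\sum_{j\in M:\,h_j>\theta}\mu_j\,d\theta\le\ell(Xu,y).$$
Hence $u\cdot g\ge m-\ell(Xu,y)$. We also have $\omega\cdot g\le0$ and $\|g\|^2\le m^2\le m$. The update therefore raises $u\cdot\omega-\frac12\|\omega\|^2$ by at least $(C-\frac12C^2)m-C\ell(Xu,y)$. This quantity starts at $0$ and never exceeds $\frac12\|u\|^2$. Summing over trials and using $f(M)\le\chi(f)f^*(M)$ proves the bound. ■

When $\chi(f)=1$, this is exactly the bound in Thm. 2 and Corollary 5 of Amit et al.

## 5. A Lower Bound for All Proper Learners

We now show that the factor $\chi(f)$ is unavoidable. The adversary turns a fractional cover into a random competitor with mean-zero scores, and stores many independent copies of it. Every weight vector is small on some copy, so a slight perturbation of that copy defeats it.

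**Theorem 2** *Let $f(S)>0$, $\delta>0$ and $d=\lceil k^2/\delta^2\rceil$. For every proper learner and every $T$, there are a sequence of $T$ trials in $\mathbb R^{kd}$ and a competitor with $\|u\|^2\le k^3d$ such that*
$$F\ge f(S)\,T\qquad\text{and}\qquad L(u)\le\big(f^*(S)+\delta\big)\,T .$$

**Proof** Take an optimal cover in Eq. (2). Moving weight from $A$ to $A\setminus\{j\}$ does not raise its cost. We may thus assume $\sum_{A\ni j}c_A=1$ for every $j\in S$, and we discard the empty set. The total weight $\Lambda=\sum_Ac_A$ then lies in $[1,k]$.

Draw $A$ with probability $c_A/\Lambda$ and set $s=\mathbf 1-\Lambda\mathbf 1_A\in\mathbb R^k$. For $j\in S$ we have $\mathbb Es_j=0$ and $\mathbb Es_j^2=\Lambda-1\le k$. For $j\notin S$ we have $s_j=1$. Moreover,
$$\mathbb E\,\ell(s,\mathbf 1)=\mathbb E\,[\Lambda f(A)]=f^*(S). \tag{3}$$
Let $u=(s^1,\dots,s^d)$ consist of $d$ independent copies of $s$, which we call segments. Since $|s_j|\le k$, we have $\|u\|^2\le k^3d$.

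Suppose the learner chooses $\omega$. Zero all its coordinates $(i,j)$ with $j\notin S$, and let $v$ be the result scaled to unit length. If the result is zero, let $v=0$. Choose a segment $i$ with $\|v_i\|\le1/\sqrt d$. For $j\in S$ define
$$z_j=e_{i,j}-v_{i,j}\,v .$$
Then $\|z_j\|\le1$ and $\omega\cdot z_j=0$. Present the instance $-z_j$ with label $-1$ for each $j\in S$, and the instance $e_{i,j}$ with label $+1$ for each $j\notin S$. The learner errs on all of $S$ and pays at least $f(S)$.

The resulting sequence is determined by the learner and does not depend on $u$. On the trial just described, the margins of $u$ differ from $s^i$ by at most $|u\cdot v|/\sqrt d$ in each coordinate. The terms $s^{i'}\cdot v_{i'}$ are independent and have mean zero. By the Cauchy–Schwarz inequality,
$$\mathbb E(u\cdot v)^2=\sum_{i'}\mathbb E(s^{i'}\cdot v_{i'})^2\le\sum_{i'}\|v_{i'}\|^2\sum_{j\in S}\mathbb Es_j^2\le k^2 .$$
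By Eq. (3) and the Lipschitz property, the expected loss of $u$ on this trial is at most $f^*(S)+k/\sqrt d\le f^*(S)+\delta$. Summing over trials shows that some realization of $u$ satisfies the claim. ■

The use of ties is inessential. When $v\ne0$, replacing $z_j$ by $(1-\eta)z_j-\eta v$ for a small $\eta>0$ makes the errors strict.

Neither the dimension nor the norm bound in Thm. 2 depends on $T$. Letting $T$ grow in Thm. 2, and letting $C$ tend to $0$ in Thm. 1, gives the following.

**Corollary 3** *For every rule, the optimal ratio of deterministic proper learners is $\chi(f)$. It equals $1$ if and only if $f$ is fractionally subadditive.*

## 6. Predicting with the Entire Block

For a partial label vector $z\in\{-1,0,1\}^k$ define
$$\varphi(z,y)=\ell(z,y)=f(\{j:y_jz_j\le0\})+f(\{j:y_jz_j<0\}).$$
Let $\rho(f)$ be the smallest number with the following property. For every distribution $P$ on $\{-1,0,1\}^k$ there is a prediction $\hat y\in\{\pm1\}^k$ such that
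$$f(\hat y\triangle y)\le\rho(f)\;\mathbb E_{z\sim P}\,\varphi(z,y)\qquad\text{for all }y\in\{\pm1\}^k. \tag{4}$$
The value $3^k$ has this property, since $\hat y$ can be any completion of the most likely $z$. A smallest value exists because there are finitely many predictions. Taking $z=0$ and $y=-\hat y$ shows that $\rho(f)\ge1$.

To apply Eq. (4) to real scores we round them at random. For $\tau\in[0,1]$, let $z^\tau(s)$ have coordinates $\operatorname{sign}(s_j)$ where $|s_j|>\tau$, and $0$ elsewhere. Define the clipped loss
$$\bar\ell(s,y)=\int_0^2f(\{j:1-y_js_j>\theta\})\,d\theta\le\min\{2,\ell(s,y)\}.$$
Substituting $\theta=1-\tau$ on $[0,1]$ and $\theta=1+\tau$ on $[1,2]$ gives
$$\bar\ell(s,y)=\int_0^1\varphi(z^\tau(s),y)\,d\tau . \tag{5}$$

It remains to produce distributions over scores that compete with every $u$, although $\bar\ell$ is not convex. The algorithm in Fig. 1 maintains a weighted pool of vectors. Each vector spawns corrected copies at a rate proportional to its own loss. In general we take $b=k$ and $J(\omega)=[k]$. For the rule $f_r$ we may instead take $b=r+1$ and let $J(\omega)$ index the $r+1$ smallest margins of $\omega$.

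> **Input:** $0<\varepsilon\le1/10$.
>
> **Initialize:** the pool holds the vector $0$ with weight $1$.
>
> **For** $t=1,2,\dots$:
> 1. Receive $X^t$. Let $P^t$ be the law of $z^\tau(X^t\omega)$, where $\tau$ is uniform on $[0,1]$ and $\omega$ is drawn from the pool in proportion to its weight.
> 2. Predict a vector $\hat y^t$ that satisfies Eq. (4) for $P^t$.
> 3. Receive $y^t$. For each $\omega$ in the pool, with weight $\pi$ and loss $a=\bar\ell(X^t\omega,y^t)$:
>    - change its weight to $\pi(1-\varepsilon a)$;
>    - for each $j\in J(\omega)$, add the vector $\omega+\varepsilon y^t_jx^t_j$ with weight $\pi\varepsilon^2a/b$.

*Figure 1: The pool algorithm.*

Let $\bar a_t$ be the weighted average of the losses $a$ on trial $t$. By Eq. (5), $\bar a_t=\mathbb E_{P^t}\varphi(z,y^t)$. The pool does not depend on the predictions made in Step 2.

**Lemma 4** *For every sequence and every $u$,*
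$$\sum_t\bar a_t\le(1+6\varepsilon)L(u)+\frac{2\|u\|^2\ln(b/\varepsilon)}{\varepsilon^3}.$$

**Proof** Let $u'=(1+\varepsilon)u$ and $\lambda=\varepsilon^{-2}\ln(b/\varepsilon)$. Summing over the pool, define
$$W=\sum\pi,\qquad G=\sum\pi\,e^{-\lambda\|\omega-u'\|^2}\le W .$$
Trial $t$ multiplies $W$ by $1-\varepsilon(1-\varepsilon)\bar a_t$. To follow $G$, fix a vector $\omega$ in the pool and write $\ell_t=\ell(X^tu,y^t)$. There are two cases.

Suppose first that $y_j(u'-\omega)\cdot x_j\ge\varepsilon$ for some $j\in J(\omega)$. The corresponding copy has squared distance to $u'$ smaller than that of $\omega$ by at least $\varepsilon^2$. Together with this copy, $\omega$ multiplies its contribution to $G$ by at least
$$1-\varepsilon a+\frac{\varepsilon^2a}{b}\,e^{\lambda\varepsilon^2}=1 .$$

Otherwise, for every $j\in J(\omega)$,
$$1-y_j\,\omega\cdot x_j<(1+\varepsilon)(1-y_j\,u\cdot x_j).$$
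If $J(\omega)=[k]$, this gives $a\le(1+\varepsilon)\ell_t$. The same conclusion holds for the smaller set allowed for $f_r$. Indeed, the loss of $\omega$ is its least hinge loss on $J(\omega)$, and the least hinge loss of $u$ on any $r+1$ indices is at most $\ell_t$. Since $a\le2$, the contribution of $\omega$ is multiplied by
$$1-\varepsilon a\ge\exp\Big(-\frac{\varepsilon a}{1-2\varepsilon}\Big)\ge\exp\Big(-\frac{\varepsilon(1+\varepsilon)\ell_t}{1-2\varepsilon}\Big).$$

The last expression is a valid lower bound in both cases. Initially $W=1$ and $G=e^{-\lambda\|u'\|^2}$. The inequality $G\le W$ after the final trial therefore yields
$$\varepsilon(1-\varepsilon)\sum_t\bar a_t\le\frac{\varepsilon(1+\varepsilon)}{1-2\varepsilon}L(u)+\lambda(1+\varepsilon)^2\|u\|^2 .$$
For $\varepsilon\le1/10$ we have $\frac{1+\varepsilon}{(1-\varepsilon)(1-2\varepsilon)}\le1+6\varepsilon$ and $\frac{(1+\varepsilon)^2}{1-\varepsilon}\le2$. The lemma follows. ■

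**Theorem 5** *For every rule, the optimal ratio of deterministic unrestricted learners is $\rho(f)$. In particular, the pool algorithm satisfies*
$$F\le\rho(f)\Big[(1+6\varepsilon)L(u)+\frac{2\|u\|^2\ln(b/\varepsilon)}{\varepsilon^3}\Big].$$

**Proof** Eq. (4) gives $f(M^t)\le\rho(f)\bar a_t$, so the upper bound follows from Lemma 4.

For the lower bound, let $0\le c<c'<\rho(f)$. By the definition of $\rho(f)$ there is a distribution $P$ such that every $\hat y$ has a reply $y$ with $f(\hat y\triangle y)>c'\,\mathbb E_P\varphi(z,y)$. Present the $k\times k$ identity matrix on every trial and answer each prediction with such a reply.

Each trial costs at least the smallest positive value $f_{\min}$ of $f$, so $F\ge f_{\min}T$. Drawing $u$ from $P$ gives $F>c'\,\mathbb EL(u)$. Hence some $u\in\{-1,0,1\}^k$ satisfies
$$F-cL(u)\ge(1-c/c')f_{\min}T .$$
This is unbounded in $T$, so the learner is not $c$-competitive. ■

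If $T$ and a bound $B\ge\|u\|^2$ are known, a different construction gives $F\le\rho(f)\big[L(u)+\tilde O(\sqrt{BT})\big]$. It is described in Appendix A.

## 7. Evaluating the Ratios

We begin with two general estimates. The first adapts the familiar argument for medians in a metric space.

**Lemma 6**

*(a) If $f(A\cup A')\le\sigma\,(f(A)+f(A'))$ for all $A,A'$, then $\rho(f)\le\sigma$.*

*(b) If $f(D)>0$ and $A$ is a uniformly random subset of $D$, then $\rho(f)\ge f(D)/(2\,\mathbb Ef(A))$.*

**Proof** For all $y,y'$ and $z$,
$$y\triangle y'\subseteq\{j:y_jz_j\le0\}\cup\{j:y'_jz_j<0\}. \tag{6}$$
Apply the hypothesis of (a) to Eq. (6), and again with $y$ and $y'$ exchanged. Adding the two results gives
$$2f(y\triangle y')\le\sigma\big(\varphi(z,y)+\varphi(z,y')\big).$$
A vector $\hat y$ minimizing $\mathbb E_P\varphi(z,\hat y)$ therefore satisfies Eq. (4) with coefficient $\sigma$.

For (b), let $z$ be uniform on $\{\pm1\}^D$ and equal to $1$ outside $D$. Given $\hat y$, take $y=-\hat y$ on $D$ and $y=1$ elsewhere. Then $f(\hat y\triangle y)\ge f(D)$, while $\mathbb E\varphi(z,y)=2\,\mathbb Ef(A)$. ■

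**Corollary 7**

*(a) Every subadditive rule has $\rho(f)=1$ and $\chi(f)\le1+\ln k$. For each $k=2^d-1$, some subadditive rule has $\chi(f)>d/2$.*

*(b) For $p\ge1$, the rule $f(S)=(|S|/k)^p$ has $\chi(f)=k^{p-1}$ and $\rho(f)\le2^{p-1}$. For fixed $p$, $\rho(f)\to2^{p-1}$ as $k\to\infty$.*

**Proof** In (a), $\rho(f)=1$ follows from Lemma 6(a). The greedy algorithm for weighted set cover finds a cover of $S$ whose cost is at most $1+\ln k$ times the fractional optimum (Chvátal, 1979). By subadditivity that cost is at least $f(S)$, so $\chi(f)\le1+\ln k$.

For the lower bound we use the standard integrality gap example. Identify $[k]$ with the nonzero vectors of $\mathbb F_2^d$, and let $H_a=\{j:a\cdot j=1\}$. Let $f(S)$ be $1/d$ times the least number of sets $H_a$ that cover $S$. This is a subadditive rule. Any $d-1$ linear forms have a common nonzero root, so $f([k])=1$. Giving weight $2^{1-d}$ to every $H_a$ with $a\ne0$ is a fractional cover, so $f^*([k])<2/d$.

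In (b), the weights $\mu_j=k^{-p}$ and the cover by singletons show that $f^*(S)=|S|/k^p$. Hence $\chi(f)=k^{p-1}$. Lemma 6(a) applies with $\sigma=2^{p-1}$ by convexity. For the limit, apply Lemma 6(b) with $D=[k]$ and note that $\mathbb Ef(A)\to2^{-p}$ by the law of large numbers. ■

Lemma 6(a) does not apply to tolerance rules with $r\ge1$. We use the following result of Alon, Jin and Sudakov (2024, Thm. 1.1). *If $k>r$ and a family of Hamming balls of radius $r$ in $\{\pm1\}^k$ has empty intersection, then some subfamily of at most $2^{r+1}$ balls has empty intersection.*

**Theorem 8** *For $1\le r<k$, we have $\chi(f_r)=\infty$ and $\rho(f_r)=2^r$.*

**Proof** Singletons cost nothing, so $f_r^*$ vanishes and $\chi(f_r)=\infty$. Lemma 6(b) with $|D|=r+1$ gives $\rho(f_r)\ge2^r$.

For the upper bound, fix $P$ and let $\mathcal G=\{y:\mathbb E_P\varphi(z,y)<2^{-r}\}$. Any $\hat y$ within distance $r$ of every member of $\mathcal G$ satisfies Eq. (4) with coefficient $2^r$. Suppose there is no such vector. Then there are $y^1,\dots,y^N\in\mathcal G$, with $N\le2^{r+1}$, whose balls of radius $r$ have no common point. We claim that
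$$\sum_{i=1}^N\varphi(z,y^i)\ge2\qquad\text{for every }z. \tag{7}$$

Call $i$ *bad* if $|\{j:y^i_jz_j\le0\}|>r$. Each bad index contributes at least $1$ to the sum, so we may assume that at most one index is bad. Choose $i$ so that no other index is bad, and fill the zeros of $z$ with the entries of $y^i$. The resulting vector is within distance $r$ of every $y^{i'}$ with $i'\ne i$. It must therefore be farther than $r$ from $y^i$. It differs from $y^i$ exactly on $\{j:y^i_jz_j<0\}$, so $\varphi(z,y^i)=2$. This proves Eq. (7).

Taking expectations gives $2\le\sum_i\mathbb E_P\varphi(z,y^i)<N2^{-r}\le2$, a contradiction. ■

## 8. Outliers in Every Trial

We now examine the infinite ratio of Thm. 8 for competitors of bounded norm. Call a sequence *$(r,B)$-separable* if some $u$ with $\|u\|^2\le B$ has margin at least $1$ on all but at most $r$ examples of every trial. This corresponds to a geometric margin $\gamma=B^{-1/2}$. Say that a trial *fails* if the learner makes at least $m$ errors on it.

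**Theorem 9** *Let $r\ge1$, $2r\le m\le k$, $B\ge1$ and $q=m/r$. The following hold for deterministic learners on $(r,B)$-separable sequences in unrestricted dimension.*

*(a) Every proper learner can be forced to fail on at least $\exp\big(\frac18\lfloor B/(72q^2)\rfloor\big)-1$ trials.*

*(b) Some proper learner, given $B$, fails on at most $(16B+1)(16Bm+1)^{\lfloor16B/q^2\rfloor}$ trials.*

*(c) Some unrestricted learner fails on $O(2^rB\ln(r+1))$ trials. If $m>2r$, the bound improves to $O(B\ln(r+1))$.*

**Proof** *(a)* Put $p=\lceil q\rceil\le3q/2$ and $d=\lfloor B/(72q^2)\rfloor$. We may assume $d\ge1$. We use $d$ segments of $2p$ coordinates each, and one extra coordinate.

In each segment, mark one coordinate uniformly and independently. Let $u$ equal $2\sqrt2\,(1-2p)$ on the marked coordinates, $2\sqrt2$ on the unmarked ones, and $1$ on the extra coordinate. Then
$$\|u\|^2=1+16dp(2p-1)\le32dp^2\le B .$$

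Given $\omega$, sort each segment by the values of $\omega$ and split it into a lower and an upper half. Let $v$ be the average of the $dp$ standard basis vectors belonging to the upper halves. Select the segment whose lower half has the smallest maximum. Every coordinate $j$ in this lower half satisfies $\omega_j\le\omega\cdot v$. The $p$ vectors
$$z_j=(e_j-v)/\sqrt2$$
therefore satisfy $\omega\cdot z_j\le0$. They have norm at most $1$, because $e_j\perp v$ and $\|v\|\le1$.

Present $m$ examples of the form $(-z_j,-1)$, using each $j$ at most $r$ times. Fill the rest of the block with the extra basis vector, labeled $+1$. The trial fails.

The sequence does not depend on the marks. On any fixed trial, $u\cdot v=2\sqrt2\,\bar\xi$, where $\bar\xi$ is the average of $d$ independent uniform signs. Every unmarked $j$ has margin $u\cdot z_j=2(1-\bar\xi)$. If $\bar\xi\le1/2$, only the copies of the marked coordinate can have margin below $1$, and there are at most $r$ of them. By Hoeffding's inequality, $\Pr(\bar\xi>1/2)\le e^{-d/8}$. A union bound shows that for every $T<e^{d/8}$ the first $T$ trials are $(r,B)$-separable.

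*(b)* The learner keeps a queue, initially containing $0$, and predicts with the vector $\omega$ at its head. On a failure it selects a set $E$ of $m$ errors, removes $\omega$, and forms the children
$$\omega+\frac1{4m}\sum_{j\in E}y_jx_j\qquad\text{and}\qquad\omega-\frac q4\,y_jx_j\quad(j\in E).$$
Call these *averaging* and *corrective* steps. A vector obtained by $\alpha$ averaging steps and $\beta$ corrective steps is added to the queue only if $\alpha+\beta q^2\le16B$.

We claim that the queue always contains a vector with
$$\|\omega-u\|^2\le B-(\alpha+\beta q^2)/16 . \tag{8}$$
This holds initially. Suppose such a vector fails, and put $D_j=y_j(u-\omega)\cdot x_j$ for $j\in E$. At least $m-r$ of these numbers are at least $1$.

If some $D_j\le-q/4$, the corresponding corrective step reduces $\|\omega-u\|^2$ by at least $q^2/16$. Otherwise the average of the $D_j$ is at least
$$\Big(1-\frac1q\Big)-\frac1q\cdot\frac q4\ge\frac14,$$
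and the averaging step reduces $\|\omega-u\|^2$ by at least $1/16$. In either case a child satisfies Eq. (8). The left side of Eq. (8) is non-negative, so this child is admitted. This proves the claim, and in particular the queue never empties.

Each failure removes one vector. Each admitted vector is described by a word of length at most $16B$ with at most $\lfloor16B/q^2\rfloor$ corrective letters, each having $m$ possible values. The stated bound counts these words.

*(c)* Run the pool algorithm for $f_r$, with $b=r+1$ and $\varepsilon=1/10$. Since $L(u)=0$, Lemma 4 gives $\sum_t\bar a_t=O(B\ln(r+1))$. A failure has more than $r$ errors, so Thms. 5 and 8 give the first bound.

If $m>2r$, predict instead a minimizer $\hat y$ of $\mathbb E_{P^t}\varphi(z,\hat y)$. On a failure, $|\hat y\triangle y^t|\ge2r+1$. Applying Eq. (6) in both orders gives $\varphi(z,y^t)+\varphi(z,\hat y)\ge2$ for every $z$. Minimality of $\hat y$ then yields $\bar a_t\ge1$, which proves the second bound. ■

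When $q>4\sqrt B$, the learner in (b) admits no corrective step. It then reduces to a simultaneous Perceptron that averages $m$ errors on each failing trial, and it fails $O(B)$ times. By (a), any proper learner whose number of failures is polynomial in $B$ needs $q=\Omega(\sqrt{B/\log B})$. Averaging thus tolerates the largest fraction of outliers that any proper learner with a polynomial bound can, up to a factor $O(\sqrt{\log B})$.

## 9. Discussion

We have determined the optimal coefficient of the competitor's loss for every monotone rule. Simultaneous projections are optimal among deterministic proper learners, and they retain the coefficient $1$ exactly on the fractionally subadditive rules. Beyond that class, using the block at prediction time can improve the coefficient by a logarithmic, polynomial or infinite factor.

Determinism is needed in the lower bounds. A learner that predicts with a random vector from the pool has expected cost at most $\sum_t\bar a_t$ on any sequence fixed in advance. Its coefficient is thus at most $1+6\varepsilon$ for every rule.

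We do not know whether $\rho(f)$ can be approached in polynomial time, even for the rule $f_1$. We also do not claim that the additive term in Thm. 5 is optimal. Finally, Lemma 6(b), maximized over $D$, is exact for subadditive and tolerance rules and asymptotically exact for power rules. Whether it is exact for every rule that depends only on the number of errors remains open.

## Appendix A. A square-root bound for a known horizon

We combine Eq. (4) with the algorithmic chaining of Cesa-Bianchi et al. (2017). We also use the standard guarantee for exponential weights (Cesa-Bianchi and Lugosi, 2006, Thm. 2.2). If on each trial the losses of $N$ experts lie in an interval of length $\Delta$, then the suitably tuned mixture has regret at most $\Delta\sqrt{(T/2)\ln N}$.

**Theorem 10** *Given $T\ge2$ and $B\ge1$, there is a deterministic unrestricted learner such that, for all $u$ with $\|u\|^2\le B$,*
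$$F\le\rho(f)\Big[L(u)+10\lceil\log_2T\rceil\sqrt{BT\ln(2kT+1)}\Big].$$

**Proof** A *$\delta$-tracker* is a list of at most $B/\delta^2$ triples $(t,j,\xi)\in[T]\times[k]\times\{\pm1\}$. It starts from $\omega=0$. On receiving $X^t$, it adds $\xi\delta x^t_j$ to $\omega$ for each of its triples with first entry $t$. It then outputs $X^t\omega$ clipped to $[-1,1]^k$. There are at most $(2kT+1)^{B/\delta^2}$ trackers.

Whenever $|(u-\omega)\cdot x^t_j|>\delta$, a step with the appropriate sign reduces $\|u-\omega\|^2$ by at least $\delta^2$. Hence some tracker stays within $\delta$, in the maximum norm, of the clipped scores of $u$ on every trial.

Let $I=\lceil\log_2T\rceil$ and $\delta_i=2^{-i}$. Build a tree of depth $I$ in which the children of each node at depth $i-1$ are indexed by the $\delta_i$-trackers. The root has score vector $0$. A child's score vector is its tracker's output, projected onto the box of radius $3\delta_i$ around its parent's score vector. Along the path of trackers that follow $u$, these projections change nothing. The leaf of this path is therefore within $\delta_I\le1/T$ of the clipped scores of $u$. Clipping does not affect $\bar\ell$, which is $1$-Lipschitz, so this leaf has total clipped loss at most $L(u)+1$.

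Each internal node runs exponential weights over its children, and thereby defines a distribution over the leaves below it. A child's loss is the expectation of $\bar\ell$ under its own distribution. All leaves below a node of depth $i-1$ are within $6\delta_i$ of that node's score vector. Its children's losses thus lie in an interval of length $12\delta_i$, and its regret is at most
$$12\delta_i\sqrt{\frac T2\cdot\frac{B}{\delta_i^2}\ln(2kT+1)}\le9\sqrt{BT\ln(2kT+1)} .$$
Summing along the path bounds the total loss of the root's distribution by
$$L(u)+1+9I\sqrt{BT\ln(2kT+1)} .$$
The learner forms $P^t$ by rounding this distribution as in Eq. (5), and predicts according to Eq. (4). The bound follows. ■
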